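# Separating Agnostic from Realizable Learning Under a Minimal Assumption

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider binary classification in polynomial time, where the feature distribution is arbitrary and the learner may return any efficiently computable classifier. The question is whether a class that is learnable from correct labels is also learnable agnostically. Earlier negative answers rely on specific assumptions, such as the hardness of noisy parities or lattice problems. We determine the exact assumption required: some PAC learnable class is not agnostically learnable if and only if polynomial-size circuits are not agnostically learnable. In particular, any one-way function suffices. The proof rests on an unconditional construction that approximates every efficiently evaluable class by a class learnable from statistical queries. Finally, assuming one-way functions, we show that any two constant approximation factors for agnostic learning are separated by some class.

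## 1 Introduction

Realizable, or PAC, learning assumes that the labels are produced by a member of a given class (Valiant 1984). Agnostic learning drops this assumption and asks for a classifier nearly as accurate as the best member (Haussler 1992; Kearns et al. 1994). If computation is free, the same classes are learnable in both senses (Blumer et al. 1989; Haussler 1992). There is even a direct reduction from agnostic to realizable learning, which takes exponential time (Hopkins et al. 2022).

In polynomial time the two notions are believed to differ. When the form of the output classifier is unrestricted, however, the known evidence comes from particular problems: noisy parities, lattices, DNF formulas, random constraint satisfaction and local pseudorandom generators (e.g., Kearns et al. 1994; Feldman et al. 2009; Daniely 2016; Daniely & Vardi 2021; Tiegel 2023). By contrast, PAC learning was separated from online learning using an arbitrary one-way function (Blum 1994). To our knowledge, no such result was available for agnostic learning. The difficulty is that the class must be easy to learn under *every* feature distribution, including one that avoids any region reserved for hints.

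We resolve this question by modifying an arbitrary class so that any sufficiently large set of positive examples nearly identifies the target. There are two main contributions. (i) We construct a PAC learnable class whose agnostic learning is equivalent to that of all polynomial-size circuits. This gives the separation under an assumption that is both necessary and sufficient. With one-way functions, the hardness extends to weak learning under the uniform distribution, with membership queries and an inverse-polynomial fraction of wrong labels. (ii) We show that, unless circuits are PAC learnable, the constant approximation factors for agnostic learning form a strict hierarchy.

A simplified version of the construction is described in the Supplement (Section I). All proofs are in the Supplement (Section II).

## 2 Background: realizable and agnostic learning

A class $\mathcal C=(\mathcal C_n)$ consists of Boolean functions on $\{0,1\}^n$, or on strings of length polynomial in $n$. All classes in this paper are *polynomially evaluable*: each concept has a description of polynomial length, from which a fixed algorithm computes its values in polynomial time. For a distribution $P$ of $(x,y)$ with $y\in\{0,1\}$, denote
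$$
\mathrm{err}_P(h)=P\{h(x)\ne y\},\qquad \mathrm{opt}_P(\mathcal C)=\min_{c\in\mathcal C_n}\mathrm{err}_P(c).
$$

A learner receives $n$, $\varepsilon$ and independent examples from $P$. It runs in time $\mathrm{poly}(n,1/\varepsilon)$ and returns a Boolean circuit $h$. For $\alpha\ge1$, it is *$\alpha$-agnostic* if, for every $P$,
$$
E\{\mathrm{err}_P(h)\}\le\alpha\,\mathrm{opt}_P(\mathcal C)+\varepsilon. \tag{1}
$$
It is *agnostic* if $\alpha=1$. It is a *PAC learner* if (1) holds whenever $\mathrm{opt}_P(\mathcal C)=0$. By repetition and validation, these definitions agree with the usual high-probability ones.

Two stronger forms of PAC learning will appear. A *statistical query* (SQ) learner sees only estimates of expectations $E_P\,\phi(x,y)$, for efficiently computable $\phi$ with values in $[-1,1]$. Each estimate is accurate to a tolerance of $1/\mathrm{poly}(n,1/\varepsilon)$. Such a learner can be simulated from examples and, in the realizable case, from examples with random classification noise (Kearns 1998). A *mistake-bound* learner predicts an arbitrary sequence labeled by a concept in the class, with polynomial time per round and polynomially many mistakes (Littlestone 1988).

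Our starting point is a family $\mathcal F_n=\{f_K:K\in\{0,1\}^n\}$ on $\{0,1\}^n$, where $f_K(x)$ is computable from $(K,x)$ in polynomial time. We call $K$ the key. The *circuit class* $\mathcal U$ is the family in which $K$ is read as a padded description of a circuit, with $f_K=0$ for invalid descriptions. After dummy coordinates are appended, every class $\mathcal C_n$ is contained in $\mathcal U_N$ for all $N$ above some polynomial in $n$. Hence a PAC or agnostic learner for $\mathcal U$ gives one for every class.

## 3 Theory and methods

### 3.1 Marked concept classes

A *marking* consists of an explicit index set $\Sigma$ of polynomial size and sets $Z_{K,\sigma}\subseteq\{0,1\}^n$, $\sigma\in\Sigma$, with membership decidable in polynomial time. The associated *marked class* consists of the concepts
$$
c_{K,\sigma}(x)=f_K(x)\,1\{x\notin Z_{K,\sigma}\}. \tag{2}
$$
Whatever the feature distribution and the class proportions, the distribution of positive examples gives $Z_{K,\sigma}$ probability zero. We use this fact to recover $K$.

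Call a distribution $G$ on $\{0,1\}^n$ *$M$-spread* if every point has probability at most $1/M$. For $\lambda\in(0,1]$ and an integer $M=\mathrm{poly}(n)$, a marking is *$(\lambda,M)$-decodable* if there is a polynomial-time algorithm with the following property. Given statistical queries of inverse-polynomial tolerance to any $M$-spread $G$, it returns a list containing every key $K$ such that
$$
G(Z_{K,\sigma})<\lambda\quad\text{for some }\sigma\in\Sigma. \tag{3}
$$

**Lemma 1.** Suppose that a marking is $(\lambda,M)$-decodable, with lists of size at most $L$. For any family $\mathcal F$, the marked class $\mathcal C$ has

(i) an SQ learner with $\mathrm{err}_P(h)\le\lambda^{-1}\mathrm{opt}_P(\mathcal C)+\varepsilon$ for every $P$, and

(ii) a mistake-bound learner making at most $M+\log_2(L|\Sigma|)$ mistakes.

The learner in (i) memorizes the frequent points and applies the decoder to the remaining positive examples. If the best key is not listed, then its concept misclassifies at least a fraction $\lambda$ of those examples. In that case, predicting zero on all infrequent points loses at most a factor $1/\lambda$. No structure of $\mathcal F$ is used.

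### 3.2 An explicit marking

We need a decodable marking whose sets are small. The first ingredient is the code of Parvaresh & Vardy (2005). Let $n\ge2$. Identify keys with elements of $\mathbb F_{2^n}=\mathbb F_2[Y]/(I)$, where $I$ is irreducible of degree $n$. All binary fields used below can be constructed in deterministic polynomial time (Shoup 1990).

Fix $q=2^\ell$ and integers $b\ge2$ and $m\ge1$. Let $\varphi_{K,j}\in\mathbb F_2[Y]$ be the polynomial of degree less than $n$ representing $K^{b^j}$. Define
$$
z_K(t)=\big(\varphi_{K,0}(t),\ldots,\varphi_{K,m-1}(t)\big)\in\mathbb F_q^m,\qquad t\in\mathbb F_q. \tag{4}
$$
The interpolation argument of Parvaresh & Vardy (2005) and Guruswami et al. (2009) gives the following result.

**Lemma 2.** Given $T\subseteq\mathbb F_q^m$ with $\ell|T|<b^m$, a list of fewer than $b^m$ keys can be computed in time $\mathrm{poly}(n,\ell,b^m)$ that contains every $K$ with $z_K(t)\in T$ for at least $mnb$ values of $t$.

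The second ingredient is a hash function. Fix an integer $a\ge1$, let $q$ be the least power of two with $q\ge\max\{(20n)^{12},n^a\}$, and set
$$
m=10,\qquad b=\lfloor q/(10n)\rfloor,\qquad \Sigma=\{0,1\}^{2\ell}.
$$
Read $z\in\mathbb F_q^{10}$ as a pair $(u,v)$ of elements of $\mathbb F_{q^5}$. For $x\in\{0,1\}^n$, let $\psi_z(x)\in\Sigma$ be the first $2\ell$ coordinates of $v\sum_{i=1}^n x_iu^{i-1}$ in a fixed basis over $\mathbb F_2$. Our marking is
$$
Z_{K,\sigma}=\{x:\ \psi_{z_K(t)}(x)=\sigma\text{ for some }t\in\mathbb F_q\}. \tag{5}
$$
Denote by $\mathcal C^a(\mathcal F)$ the class defined by (2) and (5). Its concepts have descriptions of $n+O(\log n)$ bits, and every pair $(K,\sigma)$ is allowed.

**Proposition 1.** For every family $\mathcal F$ and every $a\ge1$, the following hold.

(i) For every key $K$ and every distribution $D$ on $\{0,1\}^n$, there is $\sigma\in\Sigma$ such that
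$$
D(c_{K,\sigma}\ne f_K)\le D(Z_{K,\sigma})\le n^{-a}.
$$

(ii) The marking (5) is $(1/(4q^2),\,q^5)$-decodable. Hence $\mathcal C^a(\mathcal F)$ is SQ learnable, mistake-bound learnable and PAC learnable.

Proposition 1 involves no hardness assumption. Any efficiently evaluable family is approximated, under all distributions, by a single efficiently learnable class. This does not make $\mathcal F$ learnable, because the learner draws its information from the few labels on which the two classes differ.

### 3.3 Separation of agnostic and realizable learning

By Proposition 1(i), an agnostic learner for $\mathcal C^a(\mathcal F)$ must also compete with $\mathcal F$. Taking $\mathcal F$ to be the circuit class gives our main result.

**Proposition 2.** The following statements are equivalent.

(a) Every PAC learnable class is agnostically learnable.

(b) The class $\mathcal C^1(\mathcal U)$ is agnostically learnable.

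(c) The circuit class $\mathcal U$ is agnostically learnable.

Thus, if agnostic learning is hard for any class at all, then it is hard for one explicit class that is SQ and mistake-bound learnable. Every assumption that yields a separation implies that (c) fails, so no weaker assumption is possible.

With one-way functions, the hardness takes a stronger form. A quantity is *negligible* if it is eventually smaller than every inverse polynomial in $n$.

**Proposition 3.** Suppose that one-way functions exist. For every $a\ge1$, there are an SQ and mistake-bound learnable class $\mathcal C$ and distributions $P_K$, $K\in\{0,1\}^n$, with the following properties.

(i) Under $P_K$, the feature vector $x$ is uniform on $\{0,1\}^n$, the label is a function of $x$, and $\mathrm{opt}_{P_K}(\mathcal C)\le n^{-a}$.

(ii) $P_K=(1-\beta_K)P_K^0+\beta_KQ_K$, where $\beta_K\le n^{-a}$, $Q_K$ is a distribution, and $P_K^0$ is a distribution labeled by a concept in $\mathcal C$.

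(iii) Let $K$ be uniform, and let a polynomial-time algorithm receive examples from $P_K$ and query the labels of points of its choice. For every integer $d\ge1$, the probability that it returns $h$ with $\mathrm{err}_{P_K}(h)\le1/2-n^{-d}$ is negligible.

By (ii), $\mathrm{err}_{P_K^0}(h)\ge\mathrm{err}_{P_K}(h)-n^{-a}$. Hence malicious noise (Kearns & Li 1993) of rate $n^{-a}$ also forces error $1/2-o(1)$, even if the corrupted examples are drawn independently from a fixed distribution. The rate $n^{-a}$ cannot be replaced by a negligible one, because a PAC learner would then almost never see a corrupted example.

### 3.4 A hierarchy of approximation factors

When agnostic learning is hard, it is common to settle for a constant $\alpha>1$ in (1). It is then natural to ask whether the constant can be improved by a general procedure, as boosting improves accuracy in the realizable case. A more precise marking shows that it cannot.

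**Proposition 4.** Suppose that $\mathcal U$ is not PAC learnable. For all constants $1\le\alpha<\alpha'$, there is a class that has an $\alpha'$-agnostic SQ learner but no $\alpha$-agnostic learner.

The hypothesis holds if one-way functions exist (Goldreich et al. 1986; Håstad et al. 1999). For example, some class can then be learned to error $1.01\,\mathrm{opt}+\varepsilon$ but not to error $\mathrm{opt}+\varepsilon$.

The proof uses a marking that covers each point with probability at most $\rho$ and is decodable with $\lambda$ arbitrarily close to $\rho$. The factor $1/\lambda$ is attained by Lemma 1, whereas a factor below $1/\rho$ yields a weak learner for circuits. Unlike (5), this marking depends on a seed, and the class contains only concepts with good seeds. Almost all seeds are good, but we give no efficient test for goodness. The learner needs neither such a test nor advice.

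## 4 Related work

**Hardness for particular classes.** If the output must belong to the class, agnostic learning is NP-hard already for conjunctions (Kearns et al. 1994). Such results do not apply to general output classifiers. In that setting, Kearns et al. (1994) showed that an agnostic learner for conjunctions would learn DNF formulas. Feldman et al. (2009) related agnostic learning of parities to noisy parities, and obtained hardness for halfspaces from lattice-based encryption.

Further results rest on random constraint satisfaction (Daniely 2016), local pseudorandom generators (Daniely & Vardi 2021), worst-case lattice problems (Tiegel 2023), and subexponential hardness of noisy parities (Bangachev et al. 2024). These results concern natural classes, for which we prove nothing new. As separations of the two models, each uses an assumption that implies the one in Proposition 2 and is not known to follow from one-way functions.

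**Separations from general assumptions.** One-way functions separate PAC learning from mistake-bound learning (Blum 1994), and private learning from online learning (Bun 2020). Placing an encoded secret key in part of a concept is an established technique. It has been used for sample-size gaps (Decatur et al. 1999), and for fixed-distribution separations concerning membership queries (Feldman 2009) and adversarial noise models (Blanc et al. 2026). The additional property of our encoding is that it changes few labels and yet can be read from any large set of positive examples.

**Codes and extractors.** Decodability is a robust form of list decoding from erasures (Guruswami 2003), for a code of exponential length. The hash $\psi$ is a variant of the powering construction of Alon et al. (1992). Its analysis is the collision calculation behind the leftover hash lemma (Håstad et al. 1999).

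Using an encoding of one input to choose hash seeds for another is familiar from two-source extractors. So is the step, used in Proposition 4, of discarding a few seeds to obtain approximate limited independence (Ben-Aroya et al. 2017; Chattopadhyay & Zuckerman 2019). For learning, the exceptional inputs must also be found in polynomial time.

## 5 Conclusion

Efficient realizable learning implies efficient agnostic learning only if all polynomial-size circuits are agnostically learnable. If one-way functions exist, the implication fails even for weak learning with inverse-polynomial noise, and all constant approximation factors are distinct.

The classes used here are artificial, and their learners have running times of high polynomial degree. It would be interesting to find a natural class that can replace $\mathcal C^1(\mathcal U)$ in Proposition 2. Our hard distributions also use deterministic label errors, so the argument gives no hardness when every label is flipped with probability below one half.

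---

# Supplementary Material

## I Illustration

We describe an idealized marking, which is not used in the proofs. A first attempt to make $f_K$ learnable is to write $K$ into the labels of a small fixed region. This fails for a feature distribution that avoids the region.

Suppose instead that a public random table is available. For each nonempty string $w$ of length at most $n$ and each $x$, the table declares independently, with probability $p$, that $w$ marks $x$. Let $Z_K$ be the set of points marked by some prefix of $K$. Each point lies in $Z_K$ with probability at most $np$.

Put $M=\lceil(2n+2)/p\rceil$. The probability that there are $M$ strings and $M$ points with no mark between them is at most
$$
2^{(2n+1)M}e^{-pM^2}\le e^{-M}.
$$
Outside this event, any $M$ distinct positive examples rule out all but fewer than $M$ strings, and they never rule out a prefix of $K$. Extending the surviving prefixes one bit at a time produces a short list containing $K$. A similar prefix search decodes concurrent codes (Baird et al. 2007). The marking (5) achieves the same effect without a table.

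## II Technical details

### II.1 Proof of Lemma 1

We use Lemma S1, stated at the end of this subsection.

(i) It suffices to attain error $\lambda^{-1}\mathrm{opt}_P(\mathcal C)+5\varepsilon$. The learner has three steps.

**Step 1.** By Lemma S1(i), find a set $H$ of at most $2M/\varepsilon$ points that contains every point of probability at least $\varepsilon/M$. For each $x\in H$, estimate $P(x,1)-P(x,0)$ within $\varepsilon/|H|$, and set $h_0(x)=1$ if the estimate is positive. Set $h_0=0$ everywhere else. A wrong sign costs at most $\varepsilon/|H|$. Hence, for every classifier $c$,
$$
P\{h_0(x)\ne y,\ x\in H\}\le P\{c(x)\ne y,\ x\in H\}+\varepsilon. \tag{S1}
$$

**Step 2.** Let $\pi=P(y=1,\ x\notin H)$. Let $G$ be the distribution of $x$ given this event, chosen arbitrarily if $\pi=0$. Estimate $\pi$ within $\varepsilon/2$. If the estimate is below $3\varepsilon/2$, then $\pi<2\varepsilon$, and we take the empty list. Otherwise $\pi\ge\varepsilon$, so $G$ is $M$-spread. In this case run the decoder on $G$, answering its queries by Lemma S1(ii).

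**Step 3.** Estimate within $\varepsilon$ the errors of $h_0$ and of all $c_{K,\sigma}$ with $K$ in the list and $\sigma\in\Sigma$. Return a candidate with the smallest estimate. Its error exceeds that of the best candidate by at most $2\varepsilon$.

Let $c=c_{K,\sigma}$ attain $\mathrm{opt}_P(\mathcal C)$. If $K$ is listed, the conclusion follows. Otherwise, either $\pi<2\varepsilon$ or, by (3), $G(Z_{K,\sigma})\ge\lambda$. Denote $e_H=P\{c(x)\ne y,\ x\in H\}$. Because $c$ vanishes on $Z_{K,\sigma}$, and by (S1),
$$
\mathrm{opt}_P(\mathcal C)\ge e_H+\pi\,G(Z_{K,\sigma}),\qquad \mathrm{err}_P(h_0)\le e_H+\pi+\varepsilon.
$$
In both cases $\mathrm{err}_P(h_0)\le\lambda^{-1}\mathrm{opt}_P(\mathcal C)+3\varepsilon$, as required.

(ii) Initially, predict 1 exactly on the points already seen with label 1. Each mistake supplies a new positive point. After $M$ mistakes, let $G$ be uniform on these points. Then $G$ is $M$-spread, its queries can be answered exactly, and $G(Z_{K,\sigma})=0$ for the target $c_{K,\sigma}$. The decoder therefore lists $K$.

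From then on, predict by majority vote over the concepts with listed keys that have made no error. There are at most $L|\Sigma|$ of them. Each mistake removes at least half, and the target is never removed. $\square$

**Lemma S1.** Let $\theta,\tau\in(0,1]$.

(i) For any fixed block of coordinates of the feature vector, a set of values of the block can be found that contains all values of probability at least $\theta$ and only values of probability at least $\theta/2$. This takes time $\mathrm{poly}(n,1/\theta)$, with queries of tolerance $\theta/4$.

(ii) If an efficiently decidable event $A$ has $P(A)\ge\theta$, a query of tolerance $\tau$ to $P(\cdot\mid A)$ can be answered by two queries of tolerance $\tau\theta/4$ to $P$.

### II.2 Proof of Lemma S1

(i) Grow prefixes of the block one bit at a time, retaining those with estimated probability at least $3\theta/4$. A retained prefix has probability at least $\theta/2$, so at most $2/\theta$ are retained at each length. Every prefix of a value with probability at least $\theta$ is retained.

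(ii) Let $\mu=E_P(\phi1_A)$ and $\pi=P(A)$, with estimates $\hat\mu$ and $\hat\pi$ accurate to $\kappa=\tau\theta/4$. Because $|\mu|\le\pi$,
$$
\left|\frac{\hat\mu}{\hat\pi}-\frac\mu\pi\right|
=\frac{|(\hat\mu-\mu)-(\mu/\pi)(\hat\pi-\pi)|}{\hat\pi}
\le\frac{2\kappa}{\theta-\kappa}\le\tau.\qquad\square
$$

### II.3 Proof of Lemma 2

We seek a nonzero $R\in\mathbb F_2[V_0,\ldots,V_{m-1}]$, of degree less than $b$ in each variable, that vanishes on $T$. There are $b^m$ unknown coefficients, and each point of $T$ imposes $\ell$ homogeneous linear equations over $\mathbb F_2$. Because $\ell|T|<b^m$, Gaussian elimination finds such an $R$. Define
$$
R^*(V)=R\big(V,V^b,\ldots,V^{b^{m-1}}\big).
$$
Distinct monomials of $R$ give distinct powers of $V$, by uniqueness of base-$b$ expansions. Hence $R^*$ is nonzero and has degree less than $b^m$. Return its roots in $\mathbb F_{2^n}$. In characteristic two, these can be found deterministically in time polynomial in $n$ and the degree (Berlekamp 1970).

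Suppose that $z_K(t)\in T$ for at least $mnb$ values of $t$. Each such $t$ is a root of
$$
R\{\varphi_{K,0}(Y),\ldots,\varphi_{K,m-1}(Y)\}\in\mathbb F_2[Y],
$$
whose degree is at most $m(b-1)(n-1)<mnb$. This polynomial is therefore zero. Reducing modulo $I$ gives $R^*(K)=0$, so $K$ is listed. $\square$

### II.4 Proof of Proposition 1

Because $q=\mathrm{poly}(n)$, membership in (5) can be decided in polynomial time by enumerating $t$.

(i) For fixed $K$ and $x$, at most $q$ of the $q^2$ values of $\sigma$ satisfy $x\in Z_{K,\sigma}$. The average of $D(Z_{K,\sigma})$ over $\sigma$ is thus at most $1/q\le n^{-a}$. Moreover, $c_{K,\sigma}=f_K$ outside $Z_{K,\sigma}$.

(ii) Let $G$ be $q^5$-spread, and let $X$ and $X'$ be independent draws from $G$. Denote
$$
\Delta(z)=\sum_{\sigma\in\Sigma}\{G(\psi_z=\sigma)-q^{-2}\}^2=\Pr\{\psi_z(X)=\psi_z(X')\}-q^{-2}.
$$

First, we bound the average of $\Delta(z)$. For $x\ne x'$, the sum $\sum_i(x_i-x_i')u^{i-1}$ vanishes for at most $n-1$ values of $u\in\mathbb F_{q^5}$. For any other $u$, its product with a uniform $v$ is uniform, so $\psi_z(x)=\psi_z(x')$ with probability $q^{-2}$. Also, $\Pr(X=X')\le q^{-5}$. Hence
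$$
q^{-10}\sum_z\Delta(z)\le q^{-5}+(n-1)q^{-5}=nq^{-5}. \tag{S2}
$$

Next, we define the decoder. It estimates $G(\psi_z=\sigma)$ within $1/(8q^2)$ for all $q^{12}$ pairs $(z,\sigma)$. Let $T$ be the set of $z$ for which some estimate is below $3/(8q^2)$. Every $z\in T$ has $G(\psi_z=\sigma)<1/(2q^2)$ for some $\sigma$, and therefore $\Delta(z)>1/(4q^4)$. By (S2),
$$
|T|\le4nq^9.
$$

We verify the condition of Lemma 2. Because $n\ge2$ and $q\ge(20n)^{12}$, we have $\ell\ge64$, and hence $q^{1/12}\ge\ell/2$. Together with $q^{1/12}\ge20n$, this gives $q^{1/6}\ge10n\ell$. Because $b\ge q/(20n)$,
$$
b^{10}\ge\frac{q^{10}}{(20n)^{10}}\ge q^9q^{1/6}>4n\ell q^9\ge\ell|T|.
$$
The decoder returns the list provided by Lemma 2.

Finally, suppose that $G(Z_{K,\sigma})<1/(4q^2)$. By (5), $G(\psi_{z_K(t)}=\sigma)<1/(4q^2)$ for every $t$, so the corresponding estimates are below $3/(8q^2)$. Thus $z_K(t)\in T$ for all $q\ge10nb$ values of $t$, and $K$ is listed. The learning statements follow from Lemma 1. $\square$

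### II.5 Proof of Proposition 2

By Proposition 1(ii), (a) implies (b). As noted in Section 2, (c) implies that every class is agnostically learnable, and hence implies (a).

Suppose that (b) holds. Given $n$, $\varepsilon$ and $P$, let $N=\max\{n,\lceil2/\varepsilon\rceil\}$. Append $N-n$ zeros to each feature vector, and call the resulting distribution $P'$. Some $f_K\in\mathcal U_N$ has $\mathrm{err}_{P'}(f_K)=\mathrm{opt}_P(\mathcal U)$. Proposition 1(i), applied to the feature distribution of $P'$, gives
$$
\mathrm{opt}_{P'}\{\mathcal C^1(\mathcal U)\}\le\mathrm{opt}_P(\mathcal U)+1/N\le\mathrm{opt}_P(\mathcal U)+\varepsilon/2.
$$
Run the learner from (b) on $P'$ with accuracy $\varepsilon/2$, and fix the appended inputs of its output to zero. The expected error under $P$ is at most $\mathrm{opt}_P(\mathcal U)+\varepsilon$, and the running time is $\mathrm{poly}(n,1/\varepsilon)$. This proves (c). $\square$

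### II.6 Proof of Proposition 3

If one-way functions exist, there is a pseudorandom family $\mathcal F=\{f_K\}$ (Goldreich et al. 1986; Håstad et al. 1999). That is, for uniform $K$, no polynomial-time algorithm distinguishes oracle access to $f_K$ from oracle access to a uniformly random Boolean function with non-negligible advantage. Let $\mathcal C=\mathcal C^a(\mathcal F)$, which is learnable as stated by Proposition 1(ii). Let $P_K$ be the distribution of $(x,f_K(x))$ for uniform $x$.

By Proposition 1(i), choose $\sigma$ with $\beta_K=P_K(x\in Z_{K,\sigma})\le n^{-a}$. The concept $c_{K,\sigma}$ is correct outside $Z_{K,\sigma}$, which proves (i). Conditioning $P_K$ on $x\notin Z_{K,\sigma}$ and on $x\in Z_{K,\sigma}$ gives (ii), with $Q_K$ arbitrary if $\beta_K=0$.

For (iii), let $\delta$ be the probability in question. A distinguisher runs the algorithm, using its oracle to supply all labels. It then tests the output $h$ on $n^{2d+1}$ fresh uniform points, and accepts if the empirical error is at most $1/2-n^{-d}/2$.

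With oracle $f_K$, Hoeffding's inequality shows that it accepts with probability at least $\delta-e^{-n/2}$. With a random function, the test points are distinct and previously unqueried except with probability $\mathrm{poly}(n)2^{-n}$. Their labels are then fair bits independent of $h$, so it accepts with probability at most $e^{-n/2}+\mathrm{poly}(n)2^{-n}$. Pseudorandomness implies that $\delta$ is negligible. $\square$

### II.7 Proof of Proposition 4

Put $\lambda=1/\alpha'$ and choose $\rho$ with $\lambda<\rho<1/\alpha$. We use the sets $Z_K^s$ from Lemma S2, stated at the end of this subsection. For $f_K\in\mathcal U_n$ and a good seed $s$, define a concept on pairs $(s',x)$ by
$$
c_{s,K}(s',x)=1\{s'=s\}\,f_K(x)\,1\{x\notin Z_K^s\}.
$$
Let $\mathcal C$ be the class of these concepts, and call $s'$ the tag of an instance. For the finitely many $n$ not covered by Lemma S2, let $\mathcal C_n$ contain only the zero function.

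First, we give an $\alpha'$-agnostic SQ learner. By Lemma S1(i), find a set of tags, each of probability at least $\varepsilon/2$, that contains all tags of probability at least $\varepsilon$. For each such tag $s'$, run the learner of Lemma 1(i) with seed $s'$ on the conditional distribution given that tag, using Lemma S1(ii). Abandon any run that fails or exceeds the time bound valid for good seeds. Extend each output by zero to all other tags. Among these classifiers and the zero function, return one with the smallest error estimated within $\varepsilon$.

Let $c_{s,K}$ be optimal. If the tag $s$ has probability below $\varepsilon$, the zero function has error at most $\mathrm{opt}_P(\mathcal C)+\varepsilon$. Otherwise the run for $s$ is performed. Its output agrees with $c_{s,K}$ on all other tags. On tag $s$, its conditional error is at most $\alpha'$ times that of $c_{s,K}$, plus $\varepsilon$. In either case the returned classifier has error at most $\alpha'\mathrm{opt}_P(\mathcal C)+3\varepsilon$, and we rescale $\varepsilon$.

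Next, suppose that $\mathcal C$ has an $\alpha$-agnostic learner. Put $\gamma=1-\alpha\rho>0$. Let $P$ be any distribution labeled by some $f_K\in\mathcal U_n$, and let $\pi=P(y=1)$. Draw a uniform seed $s$, attach it to all examples, and run the learner with accuracy $\gamma/16$. Let $h$ be its output with the tag fixed to $s$.

For a good seed, the optimum in this run is at most $P(y=1,\ x\in Z_K^s)$. By Lemma S2(i), the mean of this quantity over all seeds is at most $\rho\pi$. Hence, for large $n$,
$$
E\{\mathrm{err}_P(h)\}\le\alpha\rho\pi+\gamma/16+\Pr(s\text{ is not good})\le(1-\gamma)\pi+\gamma/8.
$$
The constant classifier 1 has error $1-\pi$, and
$$
\min\{(1-\gamma)\pi,\ 1-\pi\}\le\frac{1-\gamma}{2-\gamma}\le\frac12-\frac\gamma4.
$$
Thus either $h$ or the constant classifier has expected error at most $1/2-\gamma/8$. By Markov's inequality, that classifier has error at most $1/2-\gamma/16$ with probability at least $\gamma/8$.

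Repeat the procedure and select among the candidates on a fresh sample. This gives error at most $1/2-\gamma/32$ with probability $1-\delta$, in time $\mathrm{poly}\{n,\log(1/\delta)\}$, under every feature distribution. A class with such a weak learner is PAC learnable (Schapire 1990). This contradicts the hypothesis on $\mathcal U$. $\square$

**Lemma S2.** Fix $0<\lambda<\rho<1$. For all sufficiently large $n$, there are sets $Z_K^s\subseteq\{0,1\}^n$, indexed by keys and by seeds $s$ of polynomial length, with membership decidable in polynomial time and the following properties.

(i) For every $K$ and $x$, a uniform seed satisfies $\Pr(x\in Z_K^s)\le\rho$.

(ii) There is a set of good seeds, of probability $1-o(1)$, for which the marking $\{Z_K^s\}$, with $|\Sigma|=1$, is $(\lambda,M)$-decodable. Here $M=\mathrm{poly}(n)$, and a single decoder, taking $s$ as input, works for all good seeds.

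### II.8 Proof of Lemma S2

Choose a dyadic rational $\nu>0$ with $\lambda<1-e^{-\nu}<\rho$. Then choose an even integer $k$ such that
$$
\sum_{j=1}^k(-1)^{j+1}\frac{\nu^j}{j!}>\lambda. \tag{S3}
$$
Let $q=2^\ell$ be the least power of four with $q\ge n^4$, and set
$$
m=4k+8,\quad b=\sqrt q,\quad p=\nu/q,\quad \tau=q^{-k-1},\quad M=q^{2k+3}.
$$
We use the code (4) with these parameters. Let $W=\mathbb F_q\times\mathbb F_q^m$, and let $W_K=\{(t,z_K(t)):t\in\mathbb F_q\}$, which has exactly $q$ elements.

Choose $r=\mathrm{poly}(n)$ such that $W\times\{0,1\}^n$ can be encoded injectively in $\mathbb F_{2^r}$ and $2^rp$ is an integer. A seed is a polynomial $s$ of degree less than $kM^2$ over $\mathbb F_{2^r}$. Let $B_w$ be the set of $x$ for which $s(w,x)$ is among the first $2^rp$ field elements. For a uniform seed, the indicators $1\{x\in B_w\}$ are $kM^2$-wise independent with mean $p$. Define
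$$
Z_K^s=\bigcup_{w\in W_K}B_w,\qquad B_S=\bigcap_{w\in S}B_w\quad(S\subseteq W).
$$

(i) Because $q\le kM^2$, we have $\Pr(x\in Z_K^s)=1-(1-p)^q$. This tends to $1-e^{-\nu}<\rho$.

(ii) Call a seed good if, for every $1\le j\le k$, all pairwise disjoint $j$-element sets $S_1,\ldots,S_M\subseteq W$, and every $M$-element set $A\subseteq\{0,1\}^n$,
$$
\left|\frac1{M^2}\sum_{i=1}^M|A\cap B_{S_i}|-p^j\right|\le\tau. \tag{S4}
$$
For a fixed choice, the sum consists of $M^2$ independent Bernoulli variables with mean $p^j$. Hoeffding's inequality, a union bound and the identity $\tau^2M=q$ give
$$
\Pr(s\text{ is not good})\le2k\,|W|^{kM}2^{nM}e^{-2qM}.
$$
This tends to zero, because $k\log|W|+n\log2=O(n)$ and $q\ge n^4$.

Fix a good seed and an $M$-spread distribution $G$. The extreme points of the set of $M$-spread distributions are the uniform distributions on $M$ points. Averaging (S4) therefore gives
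$$
\left|\frac1M\sum_{i=1}^MG(B_{S_i})-p^j\right|\le\tau \tag{S5}
$$
for all $S_1,\ldots,S_M$ as above.

The decoder estimates $G(B_S)$ within $\tau$ for all $S\subseteq W$ with $1\le|S|\le k$. There are polynomially many such sets, because $k$ and $m$ are constants. It flags $S$ if the estimate differs from $p^{|S|}$ by more than $2\tau$. It then greedily chooses a maximal family of pairwise disjoint flagged sets. Denote their union by $W_0$.

Every flagged set satisfies $|G(B_S)-p^{|S|}|>\tau$. By (S5), for each size and each sign of this deviation, the family has fewer than $M$ members. Hence $|W_0|\le2k^2M$. Let $T$ be the projection of $W_0$ to $\mathbb F_q^m$. For large $n$,
$$
\ell|T|\le2k^2\ell\,q^{2k+3}<q^{2k+4}=b^m.
$$
The decoder returns the list provided by Lemma 2.

It remains to show that every unlisted key $K$ has $G(Z_K^s)\ge\lambda$. By Lemma 2, $|W_K\cap W_0|<mnb$. Choose $W'\subseteq W_K\setminus W_0$ with $q'=q-mnb$ elements. No subset of $W'$ is flagged, by maximality of the family. Thus $|G(B_S)-p^{|S|}|\le3\tau$ for all $S\subseteq W'$ with $1\le|S|\le k$. Because $k$ is even, the Bonferroni inequality yields
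$$
G(Z_K^s)\ge\sum_{j=1}^k(-1)^{j+1}\sum_{S\subseteq W',\,|S|=j}G(B_S)
\ge\sum_{j=1}^k(-1)^{j+1}\binom{q'}{j}p^j-3kq^k\tau.
$$
We have $mnb/q\le m/n\to0$, so $\binom{q'}{j}p^j\to\nu^j/j!$ for each $j\le k$. Also, $3kq^k\tau=3k/q\to0$. The last displayed bound does not depend on $G$, $K$ or $s$, and by (S3) it exceeds $\lambda$ for all sufficiently large $n$. $\square$
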